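# Counting Hand Probes for Optimal Tests on Noisy Data

Claude

*Autonomous unpublished manuscript*

**SUMMARY** An optimal test for a decision or regression tree can be found by *hand-probing*, that is, by repeated linear optimization over the family of tests. Guided branch-and-bound search has been observed to use $O(\log n)$ probes on $n$ records, but the known guarantees for exact computation are $O(n^{2/3})$ for classification and $O(n)$ for regression. We analyze this search on random data, for an arbitrary family of VC dimension $d\le n^{2/3}$. We assume that the labels are noisy and that some test gains a constant amount per record. Our upper bounds hold with probability $1-\varepsilon$ for any fixed $\varepsilon>0$. For classification from an independent sample, the search finds an exact optimum with $O((n^{1/4}+\sqrt d)\log n)$ probes. This falls to $O(\sqrt d\log n)$ when the class prior is drawn uniformly from an interval of constant length. For regression with Gaussian noise, $O((nd)^{1/4}\log n)$ probes suffice. Among algorithms that see the data only through probes, and for bounded $d$, the first bound is optimal up to a logarithmic factor and the second up to a constant. The third is optimal up to logarithmic factors when $d$ is between the orders $\log n$ and $n^{1/3}$.

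**key words:** decision trees, regression trees, hand-probing, branch-and-bound, VC dimension

## 1. Introduction

A decision or regression tree is grown by choosing, at each node, the test that best separates the records according to entropy or interclass variance. Expressive tests, such as regions in the plane of two attributes, are too numerous to enumerate. Morishita and Nakaya [14] describe a general remedy, which goes back to Asano, Chen, Katoh and Tokuyama [3]. Each test is mapped to a point in the plane, an optimal test lies on the convex hull of these points, and one linear optimization over the family, called a hand probe, finds one point of the hull.

The cost of the method is governed by the number of probes. For $n$ records the hull has $O(n)$ vertices. For Boolean labels it is a lattice polygon and has $O(n^{2/3})$ vertices [2]. The guided branch-and-bound search of [8], [13] skips most of them, and [14] reports that it uses $O(\log n)$ probes in experiments.

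We know of no earlier proof that an exact optimum can be found with fewer probes than these hull bounds. An additive error $\delta$ per record can be achieved with $O(\delta^{-1/2})$ probes [12], improving on [1]. The smoothed analysis of Kelner and Nikolova [11] gives polynomial bounds on the size of the whole hull. Branch-and-bound is known to converge quickly near a nondegenerate minimum of a smooth function [6], but a sampled hull is not smooth, and its optimum need not be nondegenerate.

We bound the number of probes for every family of VC dimension $d\le n^{2/3}$, assuming noisy labels and a test with constant gain per record (Subsection 2.4). The criterion is not perturbed, and the output is exactly optimal for the sample.

| Data | Guided search, with probability $1-\varepsilon$ | Every probing algorithm, on some model |
|---|---|---|
| Classification, prior uniform on a short fixed interval | $O(\sqrt d\log n)$ | $\Omega(\log n)$, with $d=2$ |
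| Classification, fixed distribution | $O((n^{1/4}+\sqrt d)\log n)$ | $\Omega(n^{1/4})$, with $d=2$ |
| Regression, Gaussian noise | $O((nd)^{1/4}\log n)$ | $\Omega((nd)^{1/4}/\sqrt{\log n})$, for $\log n\lesssim d\lesssim n^{1/3}$ |

Under these assumptions, the observed $O(\log n)$ is therefore a theorem for bounded VC dimension and most class priors. It fails at exceptional priors, where the correct exponent is $1/4$. We do not know whether the term $\sqrt d$ is necessary. For regions on a grid that grows with $n$, we improve the known bounds polynomially but do not reach $O(\log n)$.

The proofs rest on two ideas. First, raising labels inside the test returned by a probe leaves the answer unchanged and steadily breaks near-ties with larger tests. This is in the spirit of Erdős's chain argument [7] and of isolation lemmas [5]. Second, near-ties force the expected optimum to bend as a function of the number of positive records, and its total bending is limited. Convexity in a parameter is used in a similar way for disordered systems [10].

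## 2. Preliminaries

### 2.1 Tests and Stamp Points

A relation has $n$ records. Record $i$ has conditional attributes and an objective value $b_i$, its *label*. Put $m=\sum_i b_i$ and $\mu=m/n$.

Let $\mathcal F$ be a countable family of tests on the conditional attributes, containing the two trivial tests. Its VC dimension is at most $d$, where $1\le d\le n^{2/3}$. We identify a test $T$ with the set of records meeting it. Its *stamp point* is $(x,y)=(|T|,\sum_{i\in T}b_i)$. The averages on its two sides are
$$p=\frac yx,\qquad q=\frac{m-y}{n-x}.$$
A test is *positive* if it is trivial or $p\ge q$. As in [14], we search among positive tests; negative tests are handled by reversing the labels.

### 2.2 Splitting Criteria

We minimize
$$\phi(x,y)=x\,h(p)+(n-x)\,h(q),$$
with $\phi=nh(\mu)$ for trivial tests. The *gain* is $nh(\mu)-\phi$. For Boolean labels, $h(u)=-u\ln u-(1-u)\ln(1-u)$ gives $n$ times the entropy of the splitting. For Boolean or numeric labels, $h(u)=u(1-u)$ makes the gain equal to the interclass variance.

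Let $\Phi$ be the minimum of $\phi$ over positive tests. A positive test is *$\delta$-optimal* if $\phi\le\Phi+\delta$.

For $p>q$, differentiation gives
$$\nabla\phi=(h'(q)-h'(p))\,(\lambda,-1),\qquad \lambda=\frac{\int_q^p u\,h''(u)\,du}{\int_q^p h''(u)\,du}.\tag{1}$$
Thus $\lambda$ is the slope of the level curve through the point. The second derivative of $\phi$ in direction $(1,\theta)$ is
$$\frac{h''(p)(\theta-p)^2}{x}+\frac{h''(q)(\theta-q)^2}{n-x},\tag{2}$$
so $\phi$ is concave.

### 2.3 Guided Branch-and-Bound Search

A *probe* with slope $\theta$ returns a test maximizing $y-\theta x$. It determines a supporting line of the upper hull.

The search maintains a partition of a slope interval. It starts with $[0,1]$ for Boolean labels. For numeric labels it starts with $[-a,a]$, where $a$ is the least power of two that is at least $1$ and every $|b_i|$.

For each interval, let $P$ and $Q$ be the points probed at its two ends. Its *apex* $R$ is the intersection of the two supporting lines. The hull between $P$ and $Q$ lies in the triangle $PQR$.

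We fix the order of processing as follows. Take the interval with the least $\phi(R)$. If this value is smaller than that of the best test found so far, *expand* the interval by probing its midpoint and halving it. Otherwise stop.

Until an optimum has been found, some triangle contains one, and by concavity its apex has $\phi\le\Phi$. Hence the output is optimal, and every expanded interval satisfies
$$\phi(R)\le\Phi,\qquad \phi(R)<\min\{\phi(P),\phi(Q)\}.\tag{3}$$

### 2.4 Random Relations

Fix $0<\nu<1/2$.

**Classification Model**

Let $P_0,P_1$ be distributions of the conditional attributes with $\nu\le dP_1/dP_0\le1/\nu$. Assume that some test has $P_1(T)-P_0(T)\ge\nu$.

A prior $\pi$ is drawn uniformly from a subinterval of $[\nu,1-\nu]$ of length $s\ge0$. The case $s=0$ is a fixed prior. The records are then drawn independently. Each has label $1$ with probability $\pi$, and its attributes follow the distribution of its class. Put
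$$\sigma=s+n^{-1/2}.$$
Given $\pi$ and the attributes, the labels are independent. We denote their conditional means by $f_i$.

**Regression Model**

The conditional attributes are arbitrary. The labels are $b_i=f_i+g_i$, where $|f_i|\le1/\nu$ and the $g_i$ are independent standard normal variables. Assume that some test has $\sum_{i\in T}(f_i-\bar f)\ge\nu n$, where $\bar f$ is the average of the $f_i$.

**Conventions**

In both models the family and the distributions may depend on $n$. Positive constants $c,C$, and those in $O(\cdot)$, depend only on $\nu$ and the failure probability $\varepsilon$. We take $n$ large in terms of these two numbers.

We use the standard VC bounds [15, Sections 8.1 and 8.3]. For $k$ independent points, the expected largest difference between the frequency and the probability of a test is $O(\sqrt{d/k})$. Also,
$$\Xi:=\max_T\Big|\sum_{i\in T}(b_i-f_i)\Big|\quad\text{satisfies}\quad \mathbf E\,\Xi=O(\sqrt{nd}).\tag{4}$$

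### 2.5 Regular Relations

A point is *$\beta$-moderate* if $q+\beta\le\mu\le p-\beta$, and $p,q$ lie in $[\beta,1-\beta]$ for classification or in $[-1/\beta,1/\beta]$ for regression. Such a point has $x,n-x\ge cn$.

Changing $x,y,m$ by a small constant times $n$ leaves the point $\beta/2$-moderate. We will do this only a bounded number of times in succession, so we simply say *moderate*.

**Lemma 2.1:** There are constants $\gamma,\omega>0$ such that, with probability at least $1-e^{-cn}$, the following hold.

1. The optimal gain is at least $2\gamma n$.
2. A point with $p\ge q$ and gain at least $\gamma n$ is moderate if it lies in the hull, or above it by at most $\omega\min\{x,n-x\}$.

In classification this remains true conditionally on any value $m\in[\nu n/2,(1-\nu/2)n]$.

**Proof:** See Appendix. ∎

We call such a relation, or its labeling, *regular*. In the next two lemmas, $\Delta$ denotes a difference between two moderate points with the same $n$ and $m$.

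**Lemma 2.2:** Each of $\Delta p$, $\Delta q$ and $-\Delta x/n$ has the form $\kappa\,\Delta\lambda+O(|\Delta\phi|/n)$ with $c\le\kappa\le C$.

**Proof:** See Appendix. ∎

For classification, define the loss $\ell(u,b)=h(u)+(b-u)h'(u)$. It is the logarithmic or squared loss of predicting $u$ for the label $b$, and it is convex in $u$. The value $\phi(T)$ is the least total loss of a rule that predicts one value on $T$ and another outside. The best values are $p$ and $q$.

Put $\alpha_1=y/m$ and $\alpha_0=(x-y)/(n-m)$. The difference between the average losses of the two classes is
$$\psi=\alpha_1\ell(p,1)+(1-\alpha_1)\ell(q,1)-\alpha_0\ell(p,0)-(1-\alpha_0)\ell(q,0).$$

**Lemma 2.3:** In classification, $|\Delta\psi|\ge c|\Delta\lambda|-C|\Delta\phi|/n$.

**Proof:** See Appendix. ∎

## 3. Expanded Intervals and Nearly Optimal Tests

This section is deterministic. Fix an enumeration of $\mathcal F$, and let $T(\theta)=T(\theta;b)$ be the first test maximizing $y-\theta x$ under the labeling $b$. This rule is used only in the analysis; the actual probes may break ties arbitrarily.

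**Active Slopes**

**Lemma 3.1:** There are constants $C_0\ge1$ and $\eta_0>0$ with the following property. Suppose that the relation is regular and that $[\theta,\theta+\eta]$ is expanded, where $\eta\le\eta_0$. Then
$$T(\theta)\text{ is }C_0n\eta^2\text{-optimal},\qquad |\lambda(T(\theta))-\theta|\le C_0\eta.\tag{5}$$
Moreover, $\eta\ge c/n$, and the triangle $PQR$ has area $O(n^2\eta^3)$.

**Proof:** The apex lies above the chord $PQ$ by at most $\eta\min\{x_R,n-x_R\}$. By (3) and regularity, it is moderate. By (3) and concavity, $\nabla\phi(R)$ has positive inner product with both $P-R$ and $Q-R$. By (1), this means that $\theta<\lambda(R)<\theta+\eta$.

Restrict $\phi$ to either supporting line, and call the resulting function $\chi(u)$, where $u=x-x_R$. Then $\chi'(0)=O(\eta)$. By (2), $\chi''(u)\le-c/n$ for $|u|\le cn$. Concavity now gives $\chi(u)<\chi(0)$ whenever $|u|>Cn\eta$.

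Every test on the line is positive, so it has $\phi\ge\Phi\ge\chi(0)$. It therefore has $|u|=O(n\eta)$ and
$$\phi\le\chi(0)+O(\eta|u|)\le\Phi+O(n\eta^2).$$
Its value of $\lambda$ is within $O(\eta)$ of $\lambda(R)$. This proves (5).

The same argument applies to $P$ and $Q$. Hence $1\le|x_P-x_Q|=O(n\eta)$, which gives the remaining claims. ∎

Decrease $\eta_0$ so that $C_0\eta_0^2\le\gamma$. For a dyadic length $\eta\le\eta_0$, call $\theta\in\eta\mathbb Z$ *active* if it satisfies (5). The number of expanded intervals of length $\eta$ is at most the number of active slopes, and only $O(\log n)$ such lengths occur.

**Raising Labels inside a Test**

Raising labels inside $T(\theta)$ increases its score at least as much as that of any other test. Therefore
$$T(\theta;b')=T(\theta;b)\quad\text{if $b'\ge b$ and they differ only inside }T(\theta;b).\tag{6}$$
The next lemma describes the effect on $\phi$.

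**Lemma 3.2:** Let $b'\ge b$ differ from $b$ only inside $T$, with total increase $j\le\sqrt n$. Suppose that $S$ and $T$ are moderate under one of these labelings. Under that labeling, put $\tau=\lambda(T)-\lambda(S)$ and $\delta=|\phi(S)-\phi(T)|$. From $b$ to $b'$, the change in $\phi(S)-\phi(T)$ is at least
$$-Cj(|\tau|+\delta/n).$$
If $\tau\ge0$, it is at least $j(c\tau-C\delta/n)$.

**Proof:** Change the labels continuously in two stages, one for $S\cap T$ and one for $T\setminus S$. Place the stage for $S\cap T$ next to the labeling that defines $\tau$.

During that stage, $p_T-p_S$ moves by at most
$$j\,|1/x_T-1/x_S|=O\big((j/n)(|\tau|+\delta/n)\big),$$
by Lemma 2.2. So it keeps the form $\kappa\tau+O(\delta/n)$ with $c\le\kappa\le C$. The rate of change of $\phi(S)-\phi(T)$ is $h'(p_S)-h'(p_T)$, which has the same form.

During the other stage, the rate is $h'(q_S)-h'(p_T)\ge c$. Since $\tau$ is bounded, both estimates follow. ∎

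Let $r$ be an integer larger than a suitable constant. Call an active slope $\theta$ *crowded* if some active slope is at most $\theta-r\eta$. At most $r$ active slopes are not crowded.

**Lemma 3.3:** Let $b\le b'$ be regular labelings that differ only inside $T(\theta;b)$, with total increase $j\le\sqrt n$. If $\theta$ is crowded under both, then $j=O(n\eta/r)$.

**Proof:** By (6), both labelings have the same test $T=T(\theta)$. Under $b'$, let $S$ be the test of an active slope that is at most $\theta-r\eta$. Then $\tau\ge(r-2C_0)\eta$ and $\delta\le C_0n\eta^2$. By Lemma 3.2, under $b$ we have
$$\phi(S)-\phi(T)\le C_0n\eta^2-cjr\eta.$$
Under $b$, the test $S$ is still positive and $T$ is $C_0n\eta^2$-optimal. The left side is therefore at least $-C_0n\eta^2$. ∎

## 4. Computing Optimal Tests for Regression

**Theorem 4.1:** In the regression model, with probability at least $1-\varepsilon$, the guided search finds a positive test of maximum interclass variance with $O((nd)^{1/4}\log n)$ probes.

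**Proof:** Let $\mathcal G$ be the event that the relation is regular, $\Xi\le C\sqrt{nd}$, and $\max_i|b_i|\le\ln n$. For a suitable $C$, it has probability at least $1-\varepsilon/2$. On $\mathcal G$ there are $O(\log n)$ intervals longer than $\eta_0$.

Fix $\eta\le\eta_0$ and $\theta\in\eta\mathbb Z$. Let $E_T$ be the set of labelings in $\mathcal G$ for which $\theta$ is crowded and $T(\theta)=T$. Put $u_0=(nd)^{-1/2}$.

For $b\in E_T$ and $0\le u\le u_0$, the density at $b$ divided by the density at $b+u\mathbf 1_T$ is
$$\exp\Big(u\sum_{i\in T}g_i+u^2|T|/2\Big)\le C.$$
A change of variables gives
$$u_0\sum_T\Pr[E_T]\le C\,\mathbf E_{b'}\sum_T\operatorname{length}\{u\in[0,u_0]:b'-u\mathbf 1_T\in E_T\}.$$
By (6), only $T=T(\theta;b')$ contributes to the sum on the right. If it contributes, then $|T|\ge cn$, and Lemma 3.3 bounds the length by $O(\eta/r)$. Thus $\mathcal G$ holds and $\theta$ is crowded with probability $O(\eta\sqrt{nd}/r)$.

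Active slopes lie in a fixed bounded interval, which contains $O(1/\eta)$ grid points. Their expected number on $\mathcal G$ is therefore $O(r+\sqrt{nd}/r)$. Take $r$ of order $(nd)^{1/4}$, sum over the lengths, and apply Markov's inequality. ∎

The x-monotone regions of an $N\times N$ grid number $N^{O(N)}$, so $d=O(N\log N)$. One probe takes $O(N^2)$ time [9]. For an image with $n=N^2$ pixels that follows the regression model, Theorem 4.1 gives the exact optimum in $O(n^{11/8}\log^{5/4}n)$ time with probability $1-\varepsilon$. Scanning the hull takes $O(n^2)$ time [3].

## 5. Computing Optimal Tests for Classification

**Theorem 5.1:** In the classification model, for either criterion, the guided search finds an optimal positive test with
$$O\big((\sigma^{-1/2}+\sqrt d)\log n\big)$$
probes, with probability at least $1-\varepsilon$ over the prior and the sample.

Since $\sigma\ge n^{-1/2}$, the first term never exceeds $n^{1/4}$. Thus, in this model and with this probability, x-monotone and rectilinear convex regions [9], [16] on a grid with $N\le\sqrt n$ need $O(n^{1/4}\log^{3/2}n)$ probes.

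Axis-parallel rectangles in the plane have $d=4$, and one probe takes $O(n^2)$ time [4]. The entropy-optimal positive rectangle is then found in $O(n^2\log n)$ time when $s$ is a positive constant, and in $O(n^{9/4}\log n)$ time for a fixed prior.

We prove the theorem after two lemmas.

**Varying the Number of Positive Records**

Choose an interval $I\subseteq[3\nu n/4,(1-3\nu/4)n]$ of $O(\sigma n)$ integers with $\Pr[m\notin I]\le\varepsilon/10$.

Every value of $m$ has probability $O(1/(\sigma n))$. Indeed, its probability is $O(n^{-1/2})$ for each $\pi$. It is also at most $1/(s(n+1))$, because a binomial probability integrates to $1/(n+1)$ over $\pi\in[0,1]$.

For $1\le\delta\le\gamma n$, let $W(\delta)$ be the largest difference of $\lambda$ between two $\delta$-optimal tests. Set $W(\delta)=0$ if the relation is irregular or $m\notin I$.

**Lemma 5.1:** $\mathbf E\,W(\delta)=O\big(\sqrt{\delta/(\sigma n)}+\sqrt{d/n}\big)$.

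**Proof:** Given $m$, the relation consists of $m$ independent records from $P_1$ and $n-m$ from $P_0$. Let $F(m)=\mathbf E[\Phi\mid m]$ and $k=\lceil\sqrt{\delta\sigma n}\rceil$. If $k>\nu n/4$, the claim follows from $W\le1$. Assume otherwise.

Replace $k$ random negative records by fresh positive records, and call the new optimum $\Phi^+$. Define $\Phi^-$ by the opposite replacement. Their expectations given $m$ are $F(m+k)$ and $F(m-k)$.

Take a moderate test $T$ of the original relation, with averages $p>q$. On a modified relation, the loss of the rule $(T,p,q)$ is at least the new optimum. This is immediate if $T$ is still positive. Otherwise, move $(p,q)$ linearly toward the new averages until the two predictions agree. By convexity the loss does not increase, and the resulting rule uses a trivial test.

Let $Z$ be the largest value of $|\alpha_0-P_0(T)|$ or $|\alpha_1-P_1(T)|$ over all tests. Given the original relation, for moderate $T$ and $S$ we obtain
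$$\begin{aligned}\mathbf E\,\Phi^+&\le\phi(T)+k\psi(T)+CkZ,\\ \mathbf E\,\Phi^-&\le\phi(S)-k\psi(S)+CkZ.\end{aligned}\tag{7}$$

Irregular relations contribute only $O(ne^{-cn})$ to any of these expectations. Taking optimal tests in (7) shows that $|F(m+k)-F(m)|\le Ck$ whenever both arguments lie in $[\nu n/2,(1-\nu/2)n]$.

Next take the $\delta$-optimal tests $T$ and $S$ with the least and greatest $\psi$. Lemma 2.3 and $\mathbf E[Z\mid m]=O(\sqrt{d/n})$ give, for $m\in I$,
$$ck\,\mathbf E[W(\delta)\mid m]\le 2F(m)-F(m+k)-F(m-k)+C\delta+Ck\sqrt{d/n}.$$

Sum over $m\in I$. The second differences telescope to at most $2k$ first differences, each of size $O(k)$. Using the bound on the probabilities of $m$, we get
$$\mathbf E\,W(\delta)=O\Big(\frac{k}{\sigma n}+\frac\delta k+\sqrt{\frac dn}\Big),$$
which is the claim. ∎

**Flipping Labels inside a Test**

Lemma 5.1 will suffice for $\eta\ge n^{-1/2}$. For shorter intervals we use a discrete and localized form of the argument in Section 4.

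Put $M=\lfloor\sqrt{n/d}\rfloor$, and condition on $\pi$ and the conditional attributes. Let $\mathcal G$ be any set of regular labelings with $\Xi\le C\sqrt{nd}$. Let $E_\theta$ consist of those labelings in $\mathcal G$ for which $\theta$ is crowded.

For a labeling $b'$, let $\Lambda(b')$ be the set of slopes $\theta\in\eta\mathbb Z$ such that $b'$ arises from some $b\in E_\theta$ by changing at most $M$ labels inside $T(\theta;b)$ from $0$ to $1$.

**Lemma 5.2:** $\displaystyle\sum_\theta\Pr[E_\theta]\le \frac CM\Big(1+\frac{n\eta}r\Big)\max_{b'}|\Lambda(b')|$.

**Proof:** For a test $T$, put
$$U(b)=\sum_{i\in T}(1-b_i)f_i,\qquad V(b)=\sum_{i\in T}b_i(1-f_i).$$
An *up-step* changes a zero label $i\in T$ to one, choosing $i$ with probability $f_i/U(b)$. A *down-step* changes a one to zero, choosing $i$ with probability $(1-f_i)/V(b)$; the walk stops if there is none. If $b'$ results from $b$ by one up-step, then
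$$\Pr[b]\,\mathrm{Up}(b,b')=\frac{V(b')}{U(b)}\,\Pr[b']\,\mathrm{Down}(b',b).$$

Start from $b\in E_\theta$ with $T=T(\theta;b)$, and take at most $M$ up-steps. Throughout, $U\ge cn$ because $T$ is moderate, and
$$V-U=\sum_{i\in T}(b_i-f_i)=O(\sqrt{nd}).$$
The product of the ratios along the path is therefore at most $(1+C\sqrt{d/n})^M=O(1)$.

Sum over all $b\in E_\theta$ and all up-paths of lengths $1,\dots,M$. Their total weight is $M\Pr[E_\theta]$. By (6), the final labeling $b'$ determines $T=T(\theta;b')$.

Reversing the paths bounds this weight by a constant times an expected number of visits. Here a random $b'$ takes $M$ down-steps inside $T(\theta;b')$, and we count its visits to labelings in $E_\theta$ having the same test. By Lemma 3.3 there are $O(1+n\eta/r)$ such visits. There are none unless $\theta\in\Lambda(b')$. Summing over $\theta$ proves the lemma. ∎

**Proof of Theorem 5.1**

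Put $K=1/\sigma+d$, so that $K\le2n^{2/3}$, and put $\tau_0=C_2KM/n$. Let $\mathcal G$ be the event that the relation is regular, $m\in I$, $\Xi\le C\sqrt{nd}$, and
$$W\big(C_1(1+M\tau)\big)<\tau\quad\text{for every dyadic }\tau\in[\tau_0,1].\tag{8}$$
The constant $C_1$ is fixed below, independently of $C_2\ge1$.

By Lemma 5.1, Markov's inequality and a geometric sum, (8) fails with probability
$$O\left(\frac{(\sigma n)^{-1/2}+\sqrt{d/n}}{\tau_0}+\sqrt{\frac{M}{\sigma n\tau_0}}\right).$$
The number $KM/n$ is at least each of $M/(\sigma n)$, $\frac12\sqrt{d/n}$ and $(\sigma n)^{-1/2}$. The failure probability is thus $O(C_2^{-1/2})$, and we can arrange $\Pr[\mathcal G]\ge1-\varepsilon/2$.

There are $O(1)$ intervals longer than $\eta_0$. For each remaining length, we show that the expected number of expansions on $\mathcal G$ is $O(\sqrt K)$. Markov's inequality then completes the proof. Choose a dyadic $\eta_1=\Theta(n^{-2/3})$ for which the area bound of Lemma 3.1 is less than $1/2$.

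*Case 1: $\eta\ge n^{-1/2}$.* By (5), there are at most $C+W(C_0n\eta^2)/\eta$ active slopes. By Lemma 5.1, the expectation is $O(\sigma^{-1/2}+\sqrt d)$.

*Case 2: $\eta_1\le\eta<n^{-1/2}$.* We claim that every $\Lambda(b')$ has diameter $O(\tau_0)$.

Take $\theta_1,\theta_2\in\Lambda(b')$, arising from labelings $b^1,b^2$ with tests $T_1,T_2$. Suppose that $\tau=|\theta_1-\theta_2|$ exceeds a large constant times $\tau_0$.

The three labelings $b^1,b^2,b'$ differ in at most $2M$ places, and $M/n+\eta=O(\tau_0)$. Under each of them, both tests are therefore moderate and
$$\tau/2\le|\lambda(T_1)-\lambda(T_2)|\le2\tau.$$

Write $D(b)=\phi(T_2)-\phi(T_1)$, evaluated under $b$. Each $T_i$ is $C_0$-optimal under $b^i$, so $D(b^1)\ge-C_0$ and $D(b^2)\le C_0$. Each changed label moves $D$ by $O(1)$. Hence $|D|/n=O(M/n)=O(\tau)$ under all three labelings.

Apply Lemma 3.2 first with $T=T_1$ and then with $T=T_2$. This gives
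$$D(b^1)\le D(b')+CM\tau\le D(b^2)+2CM\tau\le C_0+2CM\tau.$$
Under $b^1$ we therefore have $W(C'(1+M\tau))\ge\tau/2$ for a constant $C'$. With $C_1=4C'$, this contradicts (8) at a dyadic number in $(\tau/4,\tau/2]$. The claim follows.

Thus $|\Lambda(b')|=O(\tau_0/\eta)$. By Lemma 5.2, the expected number of active slopes on $\mathcal G$ is
$$O\Big(r+\frac Kr+\frac K{n\eta}\Big).$$
Take $r$ of order $\sqrt K$. Since $n\eta\ge cn^{1/3}\ge c'\sqrt K$, this is $O(\sqrt K)$.

*Case 3: $\eta<\eta_1$.* The triangle of an expanded interval of length $\eta_1$ has area less than $1/2$. It contains no three noncollinear lattice points, so the hull between $P$ and $Q$ is a segment.

If a subinterval does not contain the slope of this segment in its interior, its apex is $P$ or $Q$, and it is not expanded. Hence each shorter length has at most as many expansions as $\eta_1$. ∎

## 6. Lower Bounds on the Number of Probes

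A *probing algorithm* is given $n$ and $m$ and learns about the stamp points only through probes. It must return an optimal point for every finite set of stamp points. These points have integer $x$, and also integer $y$ in classification. The following bounds do not apply to algorithms that exploit the internal structure of a family.

**Lemma 6.1:** Let the relation be regular, let $1\le\delta\le cn$, and put $u=\sqrt{\delta n}$. Suppose that $T_-,T,T_+$ are $\delta$-optimal, and that their sizes satisfy $x-x_-,\ x_+-x\in[u,2u]$. Then every probing algorithm uses a slope within $O(\sqrt{\delta/n})$ of $\lambda(T)$.

**Proof:** By (1), the point $(x,y+\lceil C\delta\rceil)$ has $\phi<\Phi$. Some probed supporting line must pass below it. Otherwise, adding this point would preserve every answer and change the optimum. The slope $\theta$ of that line satisfies
$$y_\pm-y\le\theta(x_\pm-x)+O(\delta).$$
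By Lemma 2.2, the three stamp points are within $O(u)$ of one another. Taylor expansion of $\phi$ then gives
$$y_\pm-y=\lambda(T)(x_\pm-x)+O(\delta).$$
Using both signs, we obtain $|\theta-\lambda(T)|=O(\delta/u)$. ∎

**Theorem 6.1:** Fix either criterion. There is $s_0>0$ such that, for every $0\le s\le s_0$ and large $n$, some classification model with $\nu=1/4$ and range tests has the following property. With probability at least $0.9$, every probing algorithm needs
$$\Omega\big(\sigma^{-1/2}\log(2\sigma\sqrt n)\big)$$
probes.

Ranges have VC dimension two. For them, Theorem 5.1 is therefore tight up to a constant when $n^{-0.49}\le s\le s_0$. At $s=0$ the lower bound is $\Omega(n^{1/4})$.

**Proof:** Consider the gain per record as a function of $(\alpha_0,\alpha_1)$ at prior $1/2$. Over a short interval $J$ centered at $1/4$, its level curve through $(1/4,3/4)$ is a smooth concave graph $\alpha_1=\rho_0(\alpha_0)$ with slope close to $1$. On $J$ put
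$$\rho(t)=\rho_0(t)-C_3\sigma(t-1/4)^2,$$
and extend $\rho$ by segments to $(0,0)$ and $(1,1)$. If $C_3\sigma$ is small, $\rho$ is concave and has slopes in $[1/4,4]$.

Take one numeric attribute. Let it be uniform on $[0,1]$ under $P_0$ and have distribution function $\rho$ under $P_1$. Draw $\pi$ from $[1/2,1/2+s]$, and use the ranges with rational endpoints. The point $(P_0(T),P_1(T))$ of every range lies on or below $\rho$. For $T_t=[0,t]$ it is $(t,\rho(t))$.

Let $\Gamma_\pi(t)$ be the population gain per record of $T_t$. On $J$,
$$\Gamma_{1/2}(t)\le\Gamma_{1/2}(1/4)-cC_3\sigma(t-1/4)^2,\qquad \Gamma_\pi-\Gamma_{1/2}=O(\sigma).$$
On each added segment, convexity places the largest gain at the end belonging to $J$. For a large constant $C_3$, the global maximum is therefore attained at some $t_\pi$ in the middle half of $J$. Fix this $C_3$.

The function $\Gamma_\pi(t)$ depends smoothly on $(t,\pi,\sigma)$ for $t\in J$, and is constant in $t$ when $\pi=1/2$ and $\sigma=0$. Hence $\Gamma_\pi''=O(\sigma)$ on $J$.

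With probability at least $0.9$, the relation is regular, and $m$ and all stamp points are within $O(\sqrt n)$ of their expectations given $\pi$. Then, for $t\in J$, the test $T_t$ is $nw(t)^2$-optimal, where
$$w(t)=C\big(\sqrt\sigma\,|t-t_\pi|+n^{-1/4}\big).$$
Its size is $n(\pi\rho(t)+(1-\pi)t)+O(\sqrt n)$.

Move through $[t_\pi,t_\pi+|J|/8]$ in steps of length about $C_4w(t)$, where $C_4$ is a large constant. If $s_0$ is small, $w$ varies by at most a factor two within one step on either side. At each visited $t$, Lemma 6.1 with $\delta=4nw(t)^2$ forces a probe within $O(w(t))$ of $\lambda(T_t)$.

By Lemma 2.2, $\lambda(T_t)$ decreases by at least $cC_4w(t)$ in each step. The forced probes are therefore distinct. Their number is
$$\Omega\Big(\int_0^{|J|/8}\frac{dv}{\sqrt\sigma\,v+n^{-1/4}}\Big)=\Omega\big(\sigma^{-1/2}\log(2\sigma\sqrt n)\big).\qquad∎$$

**Theorem 6.2:** Let $n$ be large and even, and let $\ln n\le d\le n^{1/3}$. There is a regression model with $\nu=1/5$ and VC dimension $O(d)$ in which, with probability $1-o(1)$, every probing algorithm needs $\Omega((nd)^{1/4}/\sqrt{\log n})$ probes.

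**Proof:** Let $f_i=1$ on half of the records and $f_i=-1$ on the other half. For each integer $x\in[n/3,n/2]$, choose integers $x_1+x_2=x$ with
$$x_1-x_2=\tfrac12\sqrt{x(n-x)}+O(1).$$
Choose $L=\lceil e^d\rceil$ independent random tests containing $x_1$ records of the first half and $x_2$ of the second. There are at most $nL$ tests in all, so the VC dimension is $O(d)$.

Let $u_T$ be $\mathbf 1_T-(x/n)\mathbf 1$, normalized to length one. The gain of $T$ is $\langle b,u_T\rangle^2$. We can write
$$u_T=\kappa_x f/\sqrt n+\sqrt{1-\kappa_x^2}\,v_T,\qquad \kappa_x=\tfrac12+O(1/n),$$
where $v_T$ is a unit vector with sum zero on each half.

For two tests of the same size, $\langle v_T,v_S\rangle$ equals $|T\cap S|-\mathbf E|T\cap S|$ divided by a number of order $n$. By Hoeffding's inequality for sampling without replacement, we can fix the family so that all these inner products are at most $\zeta=C\sqrt{d/n}\le C/d$.

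Let $Y$ be standard normal, and define $t_0=\Theta(\sqrt d)$ by $L\Pr[Y>t_0]=1$. We use the inequality
$$\Pr[Y>t+u]\le e^{-tu}\Pr[Y>t]\qquad(t,u\ge0).\tag{9}$$
By (9) and a union bound, with probability $1-o(1)$ every $\langle g,v_T\rangle$ is at most $t_0+2(\ln n)/t_0$.

For a fixed size, Slepian's inequality [15, Section 7.2] shows that $\max_T\langle g,v_T\rangle$ stochastically dominates
$$\sqrt{1-\zeta}\,\max_{i\le L}Y_i+\sqrt\zeta\,Y,$$
where the normal variables are independent. Put $u=2\ln(2\ln n)/t_0\le t_0/2$. By (9),
$$\Pr\big[\max_iY_i<t_0-u\big]\le\exp\big(-e^{(t_0-u)u}\big)\le n^{-2}.$$
Also $\Pr[Y<-2\sqrt{\ln n}]\le n^{-2}$.

Thus, with probability $1-o(1)$, the maximum for every size equals $t_0+O((\ln n)/\sqrt d)$, and $\langle b,f\rangle=\Theta(n)$. Every size in $[n/3,n/2]$ then has a $\delta$-optimal test, with
$$\delta=C\sqrt{n/d}\,\ln n.$$
Apply Lemma 6.1 at sizes spaced by a large constant times $\sqrt{\delta n}$. By Lemma 2.2, the forced probes are distinct. There are $\Omega(\sqrt{n/\delta})$ of them. ∎

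## Appendix

**Proof of Lemma 2.1**

In classification, fix any $\pi\in[\nu/2,1-\nu/2]$. The conditional means lie in $H=[\nu^2/2,1-\nu^2/2]$. In regression put $H=[-1/\nu,1/\nu]$.

When $\mu$ is close to $H$, the gain is within constant factors of
$$x(p-\mu)^2+(n-x)(q-\mu)^2=(y-x\mu)^2\Big(\frac1x+\frac1{n-x}\Big).\tag{10}$$
For entropy this follows from Pinsker's inequality and the bound of relative entropy by $\chi^2$.

With probability $1-e^{-cn}$, the test assumed in the model has $y-x\mu\ge cn$. This proves the first property and fixes $\gamma$.

By Sauer's lemma, the family induces at most $(n+1)^d=e^{o(n)}$ sets of records. Fix $\omega>0$. By Hoeffding's inequality or the Gaussian tail bound, with probability $1-e^{-cn}$ every test and its complement satisfy
$$\operatorname{dist}(y,xH)\le\omega\sqrt{nx}.$$
These constraints are convex, so they hold throughout the hull. They hold with $2\omega$ for the points above the hull that the lemma allows.

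If such a point has $x\le n/2$, then (10) bounds its gain by $C(x+\omega^2n)$. The case $x\ge n/2$ is symmetric. For small $\omega$, a gain of $\gamma n$ therefore forces $x,n-x\ge cn$, with $c$ independent of $\omega$.

It follows that $p$ and $q$ are within $O(\omega)$ of $H$. By (10), $p-\mu$ and $\mu-q$ are bounded below. The point is thus moderate when $\omega$ is small enough.

To condition on a value of $m$, take $\pi=m/n$. That value then has probability at least $1/(n+1)$, so the failure probability remains exponentially small. The conditional law does not depend on $\pi$. ∎

**Proof of Lemma 2.2**

For fixed $\mu$, the moderate points form a rectangle in the coordinates $(p,q)$. The number $\phi/n$ is the height at $\mu$ of the chord of $h$ over $[q,p]$. Its partial derivative is negative in $p$ and positive in $q$.

By (1), both partial derivatives of $\lambda$ are positive. The same holds for $-x/n=-(\mu-q)/(p-q)$. By compactness, all these derivatives have absolute values in $[c,C]$.

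The mean value theorem gives
$$\Delta\phi/n=-a_1\Delta p+a_2\Delta q,\qquad \Delta\lambda=a_3\Delta p+a_4\Delta q,\qquad -\Delta x/n=a_5\Delta p+a_6\Delta q,$$
with all $a_i\in[c,C]$. Solve the first two equations for $\Delta p$ and $\Delta q$, and substitute in the third. ∎

**Proof of Lemma 2.3**

Write $\phi/n=G(\mu,\alpha_0,\alpha_1)$, and let $G_0,G_1$ be its partial derivatives in $\alpha_0,\alpha_1$. Since $(p,q)$ minimizes the loss, differentiation at fixed $\alpha_0,\alpha_1$ gives $\partial_\mu G=\psi$.

By (1), a level curve in the $(\alpha_0,\alpha_1)$-plane has slope
$$-G_0/G_1=\exp(\operatorname{logit}\lambda-\operatorname{logit}\mu),$$
where $\operatorname{logit}u=\ln(u/(1-u))$. The derivative of $\psi$ along this curve, with respect to $\alpha_0$, is $G_1\,\partial_\mu(G_0/G_1)$. We show that it never vanishes.

Fix $\alpha_0,\alpha_1$, and put $t=\operatorname{logit}\mu$. Both $\operatorname{logit}p-t$ and $\operatorname{logit}q-t$ are constant. By (1), $\lambda=\mathbf E\,X$ for the following random variable $X$. For entropy, $\operatorname{logit}X$ is uniform on $[\operatorname{logit}q,\operatorname{logit}p]$. For variance, $X$ is uniform on $\{p,q\}$. In both cases,
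$$\frac{d\lambda}{dt}=\mathbf E\,X(1-X)=\lambda(1-\lambda)-\operatorname{Var}X<\lambda(1-\lambda).$$
Hence $d(\operatorname{logit}\lambda)/dt<1$, and $\partial_\mu(G_0/G_1)\ne0$. Also $G_1\ne0$. By compactness, $|d\psi/d\lambda|\ge c$ along level curves at moderate points.

Now consider the two given points. If $|\Delta\phi|/n$ exceeds a small constant, the lemma holds for large $C$. Otherwise, change the coordinate $q$ of one point by $O(|\Delta\phi|/n)$ to place it on the level curve of the other. This changes its $\psi$ and $\lambda$ by $O(|\Delta\phi|/n)$.

Along that curve, $q$ is an increasing function of $p$. The arc between the two points therefore stays in the rectangle they span and is moderate. Integrating along the arc proves the lemma. ∎
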